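# WHEN IS PATH SPACE MINIMAL? IDENTIFIABILITY OF STACKED RECURRENT NEURAL NETWORKS WITH RELU ACTIVATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A single-layer recurrent neural network (RNN) with ReLU activations, $m$ weights and $H$ hidden nodes is known to be represented by $m-H$ basis path values together with some signs. This leaves open whether the computed function needs all of these coordinates. We study this question for stacked ReLU RNNs of arbitrary depth and widths, with or without biases, in which only the top layer feeds the output. For almost every network whose nodes can be switched on and off, in a sense made precise below, we prove that the function has exactly $m-H-\delta$ local degrees of freedom. The defect $\delta$ counts the input directions that nodes never receive while they are active. The function determines the network up to permutation and positive rescaling if and only if $\delta=0$. We then show that every architecture, including those with scalar input or layers of width one, has an entire sign region on which almost every network is determined by its outputs on sequences of length at most $2H+1$. The same holds with high probability at Gaussian initialization when the input and the layers are wide. Consequently, no continuous representation of a stacked ReLU RNN has fewer coordinates than path space.

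## 1 INTRODUCTION

The weights of a ReLU network are redundant. A positive factor can be moved from the outgoing to the incoming weights of a hidden node without changing the output. Products of weights along paths are unaffected by this operation, which makes them natural variables for optimization (Neyshabur et al., 2015; 2016; Meng et al., 2018).

The paper *Path Space for Recurrent Neural Networks with ReLU Activations* (Anonymous, n.d.) constructs such variables for single-layer RNNs. Its Theorems 2 and 3 state that $m-H$ basis paths, together with $H$ signs, suffice to compute the output. An extension to stacked RNNs is indicated there in a remark.

However, the minimality of basis paths in that work concerns the recovery of other path values by multiplication and division. Different points of path space might still compute the same function, in which case the redundancy would only be partly removed. For feedforward networks this question has been studied extensively, and Grillo & Montúfar (2026) recently found an open set of identifiable parameters whenever the input and hidden widths are at least two. Such results do not apply to RNNs, because an unrolled RNN has tied weights and lies in a null set of feedforward parameters.

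In this work, we prove a converse to the sufficiency theorem for stacked RNNs, in three steps. First, we show that the output of a generic nondegenerate network determines the activity of every hidden node. Second, we derive the exact number of degrees of freedom, and a necessary and sufficient condition for global identifiability. Third, we verify this condition on large explicit sets of parameters in every architecture. Thus $m-H$ is minimal among all continuous representations of the function.

The main idea is that recurrence gives access to the lower layers. If a sequence is continued by rapidly growing inputs, the activation pattern freezes, and the network reports linear measurements of the state it had before the continuation. These measurements determine the state up to a linear change of coordinates, which we then remove by examining the points where single nodes switch.

## 2 BACKGROUND

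In this section, we fix the model, extend the path coordinates to it, and discuss earlier results.

### 2.1 PATH REPRESENTATION OF STACKED RELU RNN

An architecture consists of an input dimension $n_0=d$, hidden widths $n_1,\dots,n_L$ and an output dimension $K$. All are arbitrary positive integers, and $H=n_1+\dots+n_L$. A *word* $w$ is a finite sequence of vectors in $\mathbb R^d$. Its length is $|w|$, and $wx$ denotes $w$ followed by $x$. The state at the empty word is zero. With $\sigma(z)=\max(z,0)$ and $h^0(wx)=x$, the network computes

$$
\begin{aligned}
z^\ell(wx)&=U^\ell h^{\ell-1}(wx)+W^\ell h^\ell(w)+b^\ell,\\
h^\ell(wx)&=\sigma(z^\ell(wx)),\qquad y(wx)=Vh^L(wx)+c .
\end{aligned}\tag{1}
$$

We treat two models at once: the bias-free model, where $b^\ell=0$ and $c=0$, and the model with trainable biases. The vector of trainable parameters is $\theta\in\mathbb R^m$. We write $h,z\in\mathbb R^H$ for the concatenations over the hidden layers, and $f_\theta^T$ for the map $w\mapsto y(w)$ on words with $1\le|w|\le T$.

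Two parameters are *equivalent* if they differ by permutations within hidden layers and positive rescalings of hidden nodes. We call $\theta$ *identifiable at horizon $T$* if every $\theta'\in\mathbb R^m$ with $f^T_{\theta'}=f^T_\theta$ is equivalent to $\theta$.

The Skeleton Method of Meng et al. (2018) and Anonymous (n.d.) extends as follows. Regard each parameter as an edge, with biases leaving a constant input node. For each hidden node choose an *anchor* edge from the preceding layer and an *exit* edge to the following layer. Extend each non-anchor edge backward along anchors to an input, and forward along exits to an output. These are the $m-H$ *basis paths*. The value of a path is the product of its weights.

**Proposition 1.** *The basis path values and the signs of the anchors give a bijection from the rescaling classes of parameters with nonzero entries onto $(\mathbb R\setminus\{0\})^{m-H}\times\{\pm1\}^H$.*

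In particular, these data determine the function. Our subject is the opposite implication.

### 2.2 RELATED WORKS

On the side of paths, Stock & Gribonval (2021) use path values to study local identifiability of feedforward networks. Verbockhaven (2026) gives an elementary proof that the path map of an acyclic network has rank $m-H$ almost everywhere.

On the side of functions, sufficient conditions for identifiability of feedforward ReLU networks were given by Rolnick & Kording (2020), Phuong & Lampert (2020) and Bona-Pellissier et al. (2023). Grigsby et al. (2023) and Grillo & Montúfar (2026) construct identifiable parameters for increasingly general architectures. Descriptions of the symmetries are available for shallow networks (Ramakrishnan, 2026) and for generic three-layer bottleneck networks (Gegenfurtner et al., 2026). Grigsby et al. (2023) also give a partial list of mechanisms that produce additional symmetries. Our defect measures two of them: nodes that are never active together, and inputs confined to a subspace. We prove that, for almost every nondegenerate stacked RNN, nothing else obstructs identifiability. The dimension count that we use to exclude non-generic competitors follows Grillo & Montúfar (2026).

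For recurrent networks, Albertini & Sontag (1993a;b) prove uniqueness of weights for a single recurrent layer, under assumptions on the activation that exclude ReLU. The plan of first obtaining a linear similarity and then restricting it through the nonlinearity goes back to their work. Our first step also adapts the reachability and observability argument for switched linear systems (Petreczky et al., 2011). We are not aware of an earlier identifiability theorem for stacked ReLU RNNs.

## 3 MINIMALITY OF PATH SPACE FOR STACKED RELU RNN

In this section, we first define the networks under study and their defect. We then state what the output determines.

### 3.1 DEFINITION OF NONDEGENERACY AND DEFECT

The *active set* at a nonempty word $w$ is $\{j:z_j(w)>0\}$. A set of hidden nodes is *complete* if it meets every hidden layer.

Let $z^\circ(\xi)$ be the preactivation on the one-letter word $\xi$ when the biases are set to zero. It depends only on $U^1,\dots,U^L$. We call $\xi$ *regular* if no coordinate of $z^\circ(\xi)$ vanishes and $S(\xi)=\{j:z_j^\circ(\xi)>0\}$ is complete. Let $\mathcal S$ be the family of sets $S(\xi)$ with $\xi$ regular.

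**Definition 1 (Nondegenerate network).** *A parameter is nondegenerate if every hidden node $j$ satisfies both of the following conditions.*

- ***(On)*** *The node $j$ belongs to some $S\in\mathcal S$.*
- ***(Off)*** *There is a word $wx$ such that $z_j(wx)<0$ and the active set at $w$ is complete.*

Both conditions are open. Neither requires the switching surfaces of different nodes to intersect.

Put $\bar h^\ell=h^\ell$ and $\bar U^\ell=U^\ell$ in the bias-free model. With biases, put $\bar h^\ell=(h^\ell,1)$ and $\bar U^\ell=(U^\ell\mid b^\ell)$.

**Definition 2 (Defect).** *For a node $j$ in layer $\ell$, let*

$$E_j^t=\operatorname{span}\{\bar h^{\ell-1}(w):1\le |w|\le t,\ z_j(w)>0\},\qquad E_j=\bigcup_t E_j^t .$$

*The defect of $\theta$ is $\delta(\theta)=\sum_j\operatorname{codim}E_j$.*

Let $\mathcal E(\theta)\subset\mathbb R^m$ be the space of perturbations that add a vector of $E_j^\perp$ to row $j$ of $\bar U^\ell$, for each node $j$, and change nothing else. Its dimension is $\delta(\theta)$.

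For nondegenerate $\theta$, let $\tau(\theta)$ be the least $t\ge H+1$ such that, for every $j$, we have $E_j^t=E_j$ and (Off) holds with $|wx|\le t$. It is finite because increasing chains of subspaces stabilize.

### 3.2 RECOVERING THE NETWORK FROM ITS OUTPUT

We call a parameter *generic* if it satisfies the finitely many rank conditions of Appendix A.2. The non-generic parameters form a proper algebraic subset of $\mathbb R^m$.

**Theorem 1.** *Let $\theta$ be generic and nondegenerate, and let $T\ge H+\tau(\theta)$. Let $\theta'$ be a generic parameter of a stacked RNN with at most $L$ hidden layers and at most $H$ hidden nodes, such that $f_{\theta'}^T=f_\theta^T$. Then the two architectures coincide. After $\theta'$ is replaced by an equivalent parameter,*

$$h'(w)=h(w)\quad\text{for all }|w|\le T-H,\qquad\text{and}\qquad \theta'-\theta\in\mathcal E(\theta).$$

All proofs are in the Appendix, and we only indicate the method here. Growing inputs give $h'=Ph$ for an invertible matrix $P$. When one node switches, the derivative of the state jumps in a certain direction. Under the frozen dynamics, this direction generates exactly the coordinates in the layer of that node and above. This identifies the layers and makes $P$ block triangular. Finally, each block directly below the diagonal must have support disjoint from that of its image under a generic linear operator, which forces it to vanish.

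The next theorem is our main result. It places no assumption on the competing parameter.

**Theorem 2.** *Fix any architecture. For almost every nondegenerate $\theta$ and every $T\ge H+\tau(\theta)$, the following hold.*

1. *Near $\theta$, the set $\{\theta':f^T_{\theta'}=f^T_\theta\}$ is a topological manifold of dimension $H+\delta(\theta)$, parametrized by the rescalings of $\theta+\varepsilon$ with small $\varepsilon\in\mathcal E(\theta)$. In this sense the function has exactly $m-H-\delta(\theta)$ local degrees of freedom.*
2. *If $\delta(\theta)=0$, then $\theta$ is identifiable at horizon $T$.*
3. *If $\delta(\theta)>0$, then $\theta$ is not identifiable at any finite horizon.*

The perturbations in $\mathcal E(\theta)$ could not be detected even by recording every hidden node. So, for identifiability, observing the output is as good as observing the whole state. Theorem 2 also shows that local identifiability implies global identifiability for almost every nondegenerate network.

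## 4 DIMENSION OF PATH SPACE FOR EVERY ARCHITECTURE

In this section, we give three settings in which the defect vanishes and the horizon is explicit.

**Theorem 3.** *The following statements hold with or without biases.*

1. *If $L=1$, almost every parameter is identifiable at horizon $2H+1$.*
2. *In every architecture, almost every parameter whose matrices $U^\ell$ have positive entries and whose matrices $W^\ell$ have negative entries is identifiable at horizon $2H+1$.*
3. *Suppose that $\theta$ has a density, and that the entries of $U^1,\dots,U^L$ are independent centered Gaussians whose variances depend only on the layer. Put $n=\min(d,n_1,\dots,n_L)$. Then $\theta$ is identifiable at horizon $2H+1$ with probability at least $1-\kappa H^2e^{-\eta n}$, where $\kappa,\eta>0$ depend only on $L$.*

In these cases the function determines the basis path values, up to relabeling the hidden nodes. Recurrence is essential in part 2: without recurrent weights and biases, positive matrices $U^\ell$ make every layer above the first linear.

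**Corollary 1.** *Fix any architecture. Let $\Phi$ be a continuous map from the parameters with nonzero entries to $\mathbb R^k$. If $\Phi(\theta)$ and the signs of the entries of $\theta$ determine $f_\theta^{2H+1}$, then $k\ge m-H$. The basis path values attain this bound.*

This strengthens Theorem 3 of Anonymous (n.d.) in three ways. The depth is arbitrary, the competing coordinates need not be path values, and they are only required to determine the function.

## 5 EXAMPLES

In this section, we give two bias-free examples that delimit Theorem 2.

**The defect can be positive on an open set.** Take $d=1$, $n_1=n_2=2$, negative recurrent weights, and

$$\operatorname{sign}U^1=\begin{pmatrix}+\\-\end{pmatrix},\qquad \operatorname{sign}U^2=\begin{pmatrix}+&-\\-&+\end{pmatrix}.$$

The inputs $\xi=\pm1$ give (On), and the word $(1,0)$ gives (Off). The two first-layer nodes are never active together. Node $a$ of the second layer can be active only when node $a$ of the first layer is active. Each of the two second-layer spaces $E_j$ is therefore a line, and $\delta=2$. Thus path space has exactly two redundant dimensions almost everywhere in this region, and Theorem 3(1) fails for $L=2$.

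**Condition (Off) cannot be omitted.** Take $L=2$, $n_2\ge2$ and generic positive weights. Then (On) holds and $\delta=0$, by the argument for Theorem 3(2). But $z^2\ge0$ on every word, so the second layer is linear. Every change of basis of that layer close to the identity keeps its weights positive and preserves the function. Hence the network is not identifiable.

## 6 CONCLUSION

We have proved a converse to the sufficiency of path space for stacked ReLU RNNs. (1) **The dimension $m-H$ is optimal in every architecture.** (2) **The remaining redundancy has an exact formula.** For almost every nondegenerate network it has dimension $\delta$, and $\delta=0$ is equivalent to global identifiability. (3) **Recurrence exposes the hidden layers**, without skip connections or conditions on the widths.

The proofs use unbounded real inputs, and we do not claim that the horizon $2H+1$ is optimal. Finite input alphabets, and networks that violate (On) or (Off), are not covered.

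## REFERENCES

F. Albertini and E. D. Sontag. For neural networks, function determines form. *Neural Networks*, 6:975–990, 1993a.

F. Albertini and E. D. Sontag. Identifiability of discrete-time neural networks. In *European Control Conference*, 1993b.

Anonymous. Path space for recurrent neural networks with ReLU activations. Manuscript under double-blind review, n.d.

J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

J. Bona-Pellissier, F. Bachoc, and F. Malgouyres. Parameter identifiability of a deep feedforward ReLU neural network. *Machine Learning*, 2023. arXiv:2112.12982.

J. M. Gegenfurtner, M. Grillo, and G. Montúfar. The symmetries of three-layer ReLU networks. arXiv:2605.18319, 2026.

J. E. Grigsby, K. Lindsey, and D. Rolnick. Hidden symmetries of ReLU networks. In *ICML*, 2023.

M. Grillo and G. Montúfar. Most ReLU networks admit identifiable parameters. arXiv:2605.03601, 2026.

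Q. Meng, S. Zheng, H. Zhang, W. Chen, Z.-M. Ma, and T.-Y. Liu. G-SGD: Optimizing ReLU neural networks in its positively scale-invariant space. arXiv:1802.03713, 2018.

B. Neyshabur, R. Salakhutdinov, and N. Srebro. Path-SGD: Path-normalized optimization in deep neural networks. In *NIPS*, 2015.

B. Neyshabur, Y. Wu, R. Salakhutdinov, and N. Srebro. Path-normalized optimization of recurrent neural networks with ReLU activations. In *NIPS*, 2016.

M. Petreczky, L. Bako, and J. H. van Schuppen. Realization theory of discrete-time linear switched systems. arXiv:1103.1343, 2011.

M. Phuong and C. H. Lampert. Functional vs. parametric equivalence of ReLU networks. In *ICLR*, 2020.

P. Ramakrishnan. A complete symmetry classification of shallow ReLU networks. arXiv:2604.14037, 2026.

D. Rolnick and K. Kording. Reverse-engineering deep ReLU networks. In *ICML*, 2020.

P. Stock and R. Gribonval. An embedding of ReLU networks and an analysis of their identifiability. arXiv:2107.09370, 2021.

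M. Verbockhaven. Rank and computation of the pathlifting Jacobian of a DAG ReLU network. arXiv:2609.18682, 2026.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## APPENDIX

## A PROOF OF THEOREMS

### A.1 PROOF OF PROPOSITION 1

Path values and signs are invariant under rescaling. Rescaling from the first layer upward shows that each class has exactly one representative whose anchors are $\pm1$. For this representative, the basis path of an edge $e$ has value equal to the weight of $e$, times a product of anchor signs, times the weights of the exit edges that follow $e$. These exit edges end in higher layers than $e$ does. Given arbitrary nonzero values and anchor signs, we can therefore solve uniquely for all weights, from the output layer downward. ∎

### A.2 GENERIC PARAMETERS

Let $N$ be the $H\times H$ matrix with blocks $U^\ell$ in positions $(\ell,\ell-1)$ for $\ell\ge2$, and zeros elsewhere. Put

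$$W=\operatorname{diag}(W^1,\dots,W^L),\qquad B=(U^1;0;\dots;0),\qquad C=(0,\dots,0,V).$$

Then Eq. (1) reads $z(wx)=Nh(wx)+Wh(w)+Bx+b$ and $y=Ch+c$.

An equivalence is given by a block diagonal matrix $\Lambda$ that is a product of a permutation matrix and a positive diagonal matrix. The parameter $\Lambda\cdot\theta$ has data $\Lambda N\Lambda^{-1},\Lambda W\Lambda^{-1},\Lambda B,\Lambda b,C\Lambda^{-1},c$, and its state is $\Lambda h$.

For a set $R$ of hidden nodes, let $D_R$ be the projection onto the coordinate subspace $\mathbb R^R$. Define

$$M_R=(I-D_RN)^{-1},\quad \Gamma_R=(I-ND_R)^{-1},\quad A_R=M_RD_RW,\quad B_R=M_RD_RB.$$

The matrices $M_R$ and $\Gamma_R$ are block lower triangular with identity diagonal blocks, and $M_RD_R=D_R\Gamma_R$. If $R$ is the active set at $wx$, then

$$z(wx)=\Gamma_R(Wh(w)+Bx+b),\qquad h(wx)=A_Rh(w)+B_Rx+M_RD_Rb.\tag{2}$$

If $R$ is not complete, then $CB_R=0$. Let $F_r$ be the coordinate subspace of the layers $r,\dots,L$.

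We call $\theta$ *generic* if the following conditions hold for all sets $R$ and all complete sets $S$, whether or not they occur as active sets.

**(G1)** No entry of $\theta$ vanishes, and $W$ is invertible. For $\ell\ge2$, all principal minors of the operator $X\mapsto W^\ell X(W^{\ell-1})^{-1}$, written in the basis of matrix units, are nonzero.

**(G2)**

- (a) The columns of $A_S^kB_S$, $0\le k<H$, span $\mathbb R^S$.
- (b) No nonzero $v\in\mathbb R^S$ satisfies $CA_S^kv=0$ for all $0\le k<H$.
- (c) For every node $i$ in layer $r$, the vectors $A_S^kM_Re_i$, $1\le k\le H$, span $\mathbb R^S\cap F_r$.

**(G3)**

- (a) $CB_S\ne0$, and neither $\Gamma_SB$ nor $\Gamma_RWB_S$ has a zero row.
- (b) If row $j$ of $\Gamma_RB$ is not identically zero as a function of $\theta$, then rows $j$ and $k$ of $(\Gamma_RWB_S\mid\Gamma_RB)$ are linearly independent for every $k\ne j$.

**Lemma 1.** *The non-generic parameters form a proper algebraic subset of $\mathbb R^m$ that is invariant under equivalence.*

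*Proof.* Rescalings preserve each condition, and permutations permute the conditions. The spans in (G2) are always contained in the stated spaces. So each of the finitely many conditions fails on an algebraic set, and it suffices to satisfy each one separately at some parameter. For the minors in (G1), take $W=I$.

For (G2c), list the nodes of $S$ in layers $\ge r$ as $a_1,\dots,a_s$, in order of layer, with $a_1=i$ if $i\in S$. Give weight 1 to each self-loop $a_p\to a_p$ and to each edge $a_p\to a_{p+1}$. The latter edge is recurrent if its ends lie in one layer and feedforward otherwise. It exists because $S$ is complete. If $i\notin S$, also give weight 1 to the recurrent edge $i\to a_1$. Set all other weights to zero.

On $\mathbb R^S\cap F_r$, the matrix $A_S-I$ is now strictly lower triangular, with all subdiagonal entries equal to 1. Hence every vector with nonzero $a_1$-coordinate is cyclic for $A_S$. The vector $A_SM_Re_i$ has $a_1$-coordinate 1, which gives (G2c). For (G2a) and (G2b), use the same chain with $r=1$, adding one input edge into $a_1$ and one output edge from $a_s$.

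Condition (G3a) holds when all weights are positive.

For (G3b), write the two rows as $(\alpha_j,\beta_j)$ and $(\alpha_k,\beta_k)$. If $\beta_k\equiv0$, they are independent whenever $\beta_j\neq0$ and $\alpha_k\ne0$. Otherwise, exchanging names if necessary, assume that the layer of $k$ is not below that of $j$. Choose $a\in S$ in the layer of $k$. The variable $W_{ka}$ does not occur in $\alpha_j$, $\beta_j$ or $\beta_k$. Its coefficient in $\alpha_k$ is row $a$ of $B_S$, which is not identically zero. So some minor $\alpha_{k,p}\beta_{j,q}-\alpha_{j,p}\beta_{k,q}$ is a nonzero polynomial. ∎

### A.3 PROOF OF THEOREM 1

For every fixed word $w$, we have $z(w(\lambda\xi))/\lambda\to z^\circ(\xi)$ as $\lambda\to\infty$. Suppose that $\xi$ is regular, and choose $\lambda_1,\dots,\lambda_k$ successively large enough. Then at each of the last $k$ steps of $w(\lambda_1\xi)\cdots(\lambda_k\xi)$, the active set is $S(\xi)$ and no preactivation vanishes. We call this suffix a *frozen continuation*. One choice of the $\lambda$'s works for finitely many words $w$, and for finitely many networks for which $\xi$ is regular.

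**Lemma 2.** *Let $\theta$ be generic and $S\in\mathcal S$. The states $h(w)$ with $|w|=H$ and active set $S$ contain a nonempty open subset of $\mathbb R^S$. Under (On), the states with $|w|=H$ span $\mathbb R^H$.*

*Proof.* Near a frozen continuation of the empty word, Eq. (2) gives

$$h(x_1\cdots x_H)=\sum_{k=0}^{H-1}A_S^kB_Sx_{H-k}+\text{const}.$$

This affine map is onto $\mathbb R^S$ by (G2a), hence open. Under (On), the sets in $\mathcal S$ cover all nodes. ∎

Now let $\theta$ and $\theta'$ be as in Theorem 1. Primes denote objects belonging to $\theta'$. We use repeatedly that active sets are locally constant outside a finite union of hyperplanes, since preactivations are piecewise affine in the inputs.

**Step 1: the states are linearly related.**

The two networks have the same function $\xi\mapsto\lim_{\lambda\to\infty}y(\lambda\xi)/\lambda$. Given $S\in\mathcal S$, choose a regular $\xi$ with $S(\xi)=S$ near which $S'(\cdot)$ has a constant value $S'$. Differentiating the common function gives $C'B'_{S'}=CB_S\ne0$, so $S'$ is complete. Near $\xi$, the map $z'^\circ$ is linear with matrix $\Gamma'_{S'}B'$, which has no zero row. A small perturbation therefore makes $\xi$ regular for both networks.

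Let $\Pi$ be the set of pairs $(S(\xi),S'(\xi))$ with $\xi$ regular for both networks. We have shown that every $S\in\mathcal S$ occurs in such a pair.

Let $(S,S')\in\Pi$ and $|w|\le T-H$. Append a common frozen continuation to $w$ and to the empty word, and subtract the outputs. By Eq. (2),

$$CA_S^kh(w)=C'(A'_{S'})^kh'(w),\qquad 1\le k\le H.\tag{3}$$

Suppose that $CA_S^kv=0$ for $1\le k\le H$. Since $A_Sv\in\mathbb R^S$, condition (G2b) gives $A_Sv=0$, that is, $D_SWv=0$. By (On) and the invertibility of $W$,

$$\bigcap_{S\in\mathcal S}\ \bigcap_{k=1}^H\ker CA_S^k=\{0\}.\tag{4}$$

Thus Eq. (3) expresses $h(w)$ as a fixed linear function of $h'(w)$. By Lemma 2, this function is onto $\mathbb R^H$. Since $\theta'$ has at most $H$ hidden nodes, it has exactly $H$, and there is an invertible $P$ with

$$h'(w)=Ph(w)\qquad(|w|\le T-H).\tag{5}$$

For $|w|=H$ and large $\lambda$, we have $h(w(\lambda\xi))-h(\lambda\xi)=A_Sh(w)$, and likewise for $\theta'$. Since $T-H\ge H+1$, Eq. (5) and Lemma 2 give

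$$PA_S=A'_{S'}P\qquad((S,S')\in\Pi).\tag{6}$$

The image of $A_S=D_S\Gamma_SW$ is $\mathbb R^S$, and similarly for $\theta'$. Hence $P\mathbb R^S=\mathbb R^{S'}$. In particular, the sets $S'$ occurring in $\Pi$ cover all nodes of $\theta'$.

**Step 2: nodes switch one at a time.**

**Lemma 3.** *For every node $j$ of $\theta$, there is a segment of words, of length at most $T-H$ and differing only in their last letter, with the following properties.*

1. *At its final endpoint the two active sets form a pair in $\Pi$.*
2. *Last-step preactivations vanish only at finitely many interior points. At each such point exactly one node $i$ of $\theta$ and one node $k$ of $\theta'$ have zero preactivation, and both preactivations change sign. If $R,R'$ are the active sets at that point, then*
$$PM_Re_i=\gamma M'_{R'}e_k\qquad\text{for some }\gamma>0.\tag{7}$$
3. *At one of these points, $i=j$.*

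*Proof.* Write a word given by (Off), of length at most $T-H$, as $upx$ with $p,x\in\mathbb R^d$. We keep $u$ fixed. Condition (Off) is open in $(p,x)$. After moving $p$ slightly, we may therefore assume that the active sets $S_0,S_0'$ at $up$ are constant for $p$ in an open ball $\mathcal B$. The set $S_0$ is complete. Differentiating $y(up)=y'(up)$ gives $C'B'_{S_0'}=CB_{S_0}\ne0$, so $S_0'$ is complete too.

On $\mathcal B\times\mathbb R^d$, consider the affine functions

$$\zeta_{R,i}(p,x)=\big[\Gamma_R(Wh(up)+Bx+b)\big]_i$$

for all $R$ and $i$, together with their analogues for $\theta'$. The linear part of $\zeta_{R,i}$ is row $i$ of $(\Gamma_RWB_{S_0}\mid\Gamma_RB)$, which is nonzero by (G3a). The zero sets of all these functions thus form a finite arrangement of hyperplanes. By Eq. (2), no last-step preactivation vanishes off the arrangement.

Choose $\xi$ regular for both networks with $j\in S(\xi)$. Consider segments $\{p\}\times[x^0,x^1]$ with $(p,x^0)$ near the given point and $x^1$ near $\lambda\xi$, where $\lambda$ is large. Property 1 holds, and $z_j$ is negative at the start and positive at the end.

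For almost every $(p,x^0,x^1)$, the endpoints avoid the arrangement and the segment avoids all intersections of two distinct hyperplanes. Indeed, for fixed $s\in[0,1]$, membership of $(p,(1-s)x^0+sx^1)$ in such an intersection is a condition of codimension two. Letting $s$ vary leaves codimension at least one. Fix a segment with these properties.

Let $q$ be a point where it meets a hyperplane $\{\zeta=0\}$ of the arrangement. The affine function $\zeta$ depends on $x$, because the endpoints avoid the hyperplane. On one side of the hyperplane near $q$, the active set of $\theta$ is a constant set $R_-$. If $z_i(q)=0$, then $\zeta_{R_-,i}(q)=0$ by continuity, so $\zeta_{R_-,i}$ is a nonzero multiple of $\zeta$. By (G3b), this happens for at most one $i$.

If it happens for no $i$, then $h$ is affine near $q$. Otherwise all other preactivations have constant sign near $q$. Then $z_i$, which depends only on the lower layers and on $h(up)$, is affine near $q$. So $z_i=a\zeta$ with $a\ne0$. With $R$ the active set at $q$, we have $h=D_Rz+\sigma(z_i)e_i$ near $q$. Solving for $h$ gives

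$$h=\text{affine}+\sigma(a\zeta)M_Re_i=\text{affine}+|a|\,\sigma(\zeta)M_Re_i .$$

The same alternative holds for $\theta'$. By Eq. (5), either both states are affine near $q$ or neither is. In the second case, comparing the coefficients of $\sigma(\zeta)$ gives Eq. (7). Property 3 follows from the change of sign of $z_j$. ∎

**Step 3: the layers and recurrent weights agree.**

Let $i$ be any node of $\theta$, in layer $r$. Take Eq. (7) for this node, and let $r'$ be the layer of the matching node $k$. Apply the powers of $A'_{S'}$ to Eq. (7). By Eq. (6) and (G2c) for both networks,

$$P(\mathbb R^S\cap F_r)=\mathbb R^{S'}\cap F'_{r'}\qquad((S,S')\in\Pi).$$

Summing over $\Pi$ gives $PF_r=F'_{r'}$. Hence $r'$ depends only on $r$ and increases strictly with it. Since $\theta'$ has at most $L$ layers, it has exactly $L$, and $r'=r$. Comparing dimensions shows that the widths agree.

The matrix $P$ is therefore block lower triangular. By the layer-$r$ component of Eq. (7), each diagonal block sends every coordinate vector to a positive multiple of a coordinate vector. These blocks are invertible, so they define an equivalence. Replace $\theta'$ by an equivalent parameter so that all diagonal blocks of $P$ are identities. Steps 1 and 2 still apply, by Lemma 1.

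The diagonal blocks of Eq. (6) now give $D_SW=D_{S'}W'$. Neither $W$ nor $W'$ has a zero row, so $S'=S$ for every pair in $\Pi$. By (On), $W'=W$.

The lowest nonzero block of Eq. (7) now gives $k=i$ and $\gamma=1$. Along each segment of Lemma 3, the two active sets agree at the final endpoint and change by the same node at every crossing. So they agree along the whole segment. Consequently, for every node $i$ there is a set $R(i)$ with

$$PM_{R(i)}e_i=M'_{R(i)}e_i.\tag{8}$$

**Step 4: $P$ is the identity.**

Fix $\ell\ge2$ and put

$$X=P_{\ell,\ell-1},\qquad Y=W^\ell X(W^{\ell-1})^{-1},\qquad \Delta=U'^{\ell}-U^\ell .$$

Let $i$ lie in layer $\ell-1$ and $k$ in layer $\ell$. Coordinate $k$ of Eq. (8) is

$$X_{ki}=\mathbf 1[k\in R(i)]\,\Delta_{ki}.\tag{9}$$

Eq. (6) can be written as $PM_SD_S=M'_SD_S\,WPW^{-1}$. Its $(k,i)$ entry is

$$\mathbf 1[i\in S]\,X_{ki}-\mathbf 1[k\in S]\,Y_{ki}=\mathbf 1[i,k\in S]\,\Delta_{ki}\qquad(S\in\mathcal S).\tag{10}$$

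Suppose that $X_{ki}\ne0$. Then $X_{ki}=\Delta_{ki}$ by Eq. (9). Choose $S\in\mathcal S$ containing $i$. Eq. (10) forces first $k\in S$ and then $Y_{ki}=0$. Thus $Y$ vanishes on the support of $X$. If that support were nonempty, the corresponding principal minor in (G1) would be zero. Hence $X=0$.

Eq. (10), applied to all $\ell$, now gives $D_SN'D_S=D_SND_S$. Since $M_SD_S=\sum_{k\ge0}(D_SND_S)^kD_S$, we obtain $A'_S=A_S$ for all $S\in\mathcal S$.

Equality of the outputs gives $(C-C'P)h(w)=c'-c$ for $|w|=H$. By Lemma 2, this identity holds on an open subset of each $\mathbb R^S$ with $S\in\mathcal S$. Hence $C=C'P$ and $c'=c$. The last block column gives $V'=V$, so $C'=C$. Eq. (3) and Lemma 2 now yield $CA_S^k(P-I)=0$ for all $S\in\mathcal S$ and $1\le k\le H$. By Eq. (4), $P=I$.

Finally, let $j$ be in layer $\ell$, and suppose that $z_j(w)>0$ with $|w|\le T-H$. Then $h'_j(w)=h_j(w)>0$, so $z'_j(w)=z_j(w)$. The states and recurrent weights agree, so row $j$ of $\bar U'^\ell-\bar U^\ell$ is orthogonal to $\bar h^{\ell-1}(w)$. These vectors span $E_j$, since $T-H\ge\tau(\theta)$. Therefore $\theta'-\theta\in\mathcal E(\theta)$. ∎

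### A.4 PROOF OF THEOREM 2

We use the following standard facts (Bochnak et al., 1998).

- Sets defined by first-order formulas over the ordered field $\mathbb R$ are semialgebraic.
- A semialgebraic subset of $\mathbb R^m$ of dimension less than $m$ is null. The boundary of any semialgebraic subset has dimension less than $m$.
- If a surjective semialgebraic map $X\to Y$ has all fibres of dimension at most $k$, then $\dim X\le\dim Y+k$. If all fibres have dimension at least $k$, then $\dim X\ge\dim Y+k$.

For each $j$ and $t$, the function $\theta\mapsto\dim E_j^t(\theta)$ is semialgebraic and takes finitely many values. After discarding a null set, we may therefore assume that $\theta$ is generic and that each of these functions is constant near $\theta$.

**Small perturbations in $\mathcal E(\theta)$ are invisible.** Fix any $T$. We claim that, for all small $\varepsilon\in\mathcal E(\theta)$, the parameters $\theta$ and $\theta+\varepsilon$ have the same states on words of length at most $T$.

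For each $j$, choose finitely many such words at which $j$ is active and whose input vectors span $E_j^T(\theta)$. Take $\varepsilon$ so small that each $j$ remains active at its chosen words and no $\dim E_j^T$ changes.

Assume that the claim holds for the layers below $\ell$, and let $j$ be in layer $\ell$. The chosen words show that $E_j^T(\theta+\varepsilon)\supseteq E_j^T(\theta)$, so these spaces are equal.

Now use induction on the length of a word $w$. If the earlier states of layer $\ell$ agree, the two preactivations of $j$ differ by $\langle\varepsilon_j,\bar h^{\ell-1}(w)\rangle$, where $\varepsilon_j\in E_j^\perp$ is the perturbation of row $j$. If either preactivation is positive, then $\bar h^{\ell-1}(w)\in E_j^T(\theta)$ and the difference is zero. Otherwise both activations are zero. This proves the claim.

**Part 3.** Let $T\ge H$, and let $\varepsilon\in\mathcal E(\theta)$ be small and nonzero. Then $f^T_{\theta+\varepsilon}=f^T_\theta$. If $\theta+\varepsilon=\Lambda\cdot\theta$, then $\Lambda h(w)=h(w)$ for $|w|=H$. Lemma 2 gives $\Lambda=I$, a contradiction. So $\theta$ is not identifiable at horizon $T$, nor at any smaller horizon.

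**Part 1.** The continuous map $(\Lambda,\varepsilon)\mapsto\Lambda\cdot(\theta+\varepsilon)$ sends positive diagonal $\Lambda$ and small $\varepsilon\in\mathcal E(\theta)$ into the fibre of $\theta$.

Conversely, a nearby point $\theta'$ of the fibre is generic. Theorem 1 writes it as $\Lambda\cdot(\theta+\varepsilon)$, where $\Lambda$ is an equivalence, $\varepsilon\in\mathcal E(\theta)$ and $h'=\Lambda h$. Evaluating on $H$ fixed words of length $H$ with independent states recovers $\Lambda$, and then $\varepsilon$, continuously from $\theta'$. In particular $\Lambda$ is close to $I$, hence diagonal, and $\varepsilon$ is small. The map is thus a homeomorphism from a neighborhood of $(I,0)$ onto a neighborhood of $\theta$ in the fibre.

**Part 2.** Let $\Omega_T$ be the set of generic nondegenerate parameters with $\delta=0$ and $\tau\le T-H$. It is semialgebraic, because these conditions together involve only words of bounded length. By Theorem 1, a generic parameter with the same function as $\theta\in\Omega_T$ is equivalent to $\theta$. It remains to show that almost no $\theta\in\Omega_T$ shares its function with a non-generic parameter.

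Let $Z$ be the set of non-generic parameters that are fixed by no nontrivial rescaling. It is semialgebraic, invariant under rescaling, and of dimension at most $m-1$.

We first show that every non-generic $\theta'$ computes the same function as a point of $Z$. Let $J$ be the set of hidden nodes from which no path of nonzero weights reaches an output. Set all feedforward weights entering $J$ to 1. No nonzero edge leaves $J$, so the function is unchanged. If $J\ne\emptyset$, the outgoing feedforward weights of a highest node of $J$ are still zero, so the parameter remains non-generic. Every hidden node is now joined to an input or an output by nonzero edges. A rescaling that fixes the parameter has equal factors at the two ends of each nonzero edge, and factor 1 at inputs and outputs. It is therefore trivial.

Consider the semialgebraic set

$$\mathcal I=\{(\theta,\theta')\in\Omega_T\times Z:f_\theta^T=f_{\theta'}^T\}.$$

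By Theorem 1, its fibre over any $\theta'$ lies in one equivalence class, which has dimension $H$. Thus $\dim\mathcal I\le m-1+H$. Each nonempty fibre over a point $\theta$ contains a free rescaling orbit, which has dimension $H$. Hence the projection of $\mathcal I$ to $\Omega_T$ has dimension at most $m-1$. Discarding these null sets for all $T$ completes the proof. ∎

### A.5 PROOF OF THEOREM 3

By Theorem 2, it suffices to verify that the generic parameters in question are nondegenerate, with $\delta=0$ and $\tau=H+1$.

For a first-layer node $j$, the space $E_j^1$ is full, because $j$ is active on an open half-space of one-letter words. For a node $j$ in layer $\ell\ge2$, Lemma 2 shows that $E_j^H$ is full provided that

$$\text{every node of layer }\ell-1\text{ lies together with }j\text{ in some }S\in\mathcal S.\tag{11}$$

So we need (On), (11), and (Off) with words of length 2.

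**Part 1.** Condition (11) is vacuous. Let $U_j^1$ denote row $j$ of $U^1$. Almost every $\xi$ with $U_j^1\xi>0$ is regular, which gives (On). The word $(\lambda\xi)(-\mu\xi)$, with $\lambda$ and then $\mu$ large, gives (Off).

**Part 2.** Any $\xi$ with positive coordinates is regular, and $S(\xi)$ contains all nodes. This gives (On) and (11). Now consider the word $(\lambda\xi)(0)$ with $\lambda$ large. If $h^{\ell-1}=0$ at its second step, then the preactivation of layer $\ell$ at that step is $W^\ell h^\ell(\lambda\xi)+b^\ell$, which is negative in every coordinate. By induction on $\ell$, this word gives (Off) for all nodes.

**Part 3.** If $z_j^\circ(\xi)<0$ for a regular $\xi$, a frozen continuation of length 2 gives (Off) for $j$. We therefore need only consider $z^\circ$. By homogeneity we may take unit variances. Below, $\kappa,\eta>0$ depend only on $L$ and may change from line to line.

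Take $\nu^2$ unit test inputs with pairwise inner products at most $1/2$, where $\nu=\lfloor e^{an}\rfloor$. Such a family exists for small $a>0$ by the usual packing bound on the sphere.

Let $g$ be a standard Gaussian vector, and let $u,v$ be unit vectors with $\langle u,v\rangle\le\rho<1$. Then $2\mathbb E\,\sigma(\langle g,u\rangle)^2=1$. The quantity $2\mathbb E\,\sigma(\langle g,u\rangle)\sigma(\langle g,v\rangle)$ is bounded away from 1 in terms of $\rho$, by the strict Cauchy–Schwarz inequality and compactness of $[-1,\rho]$.

By Bernstein's inequality, an average of at least $n$ independent subexponential variables deviates from its mean by a fixed amount with probability exponentially small in $n$ (Vershynin, 2018). Apply this to squared norms and inner products, layer by layer, and take a union bound over at most $\nu^4$ pairs. If $a=a(L)$ is small enough, then outside probability $\kappa e^{-\eta n}$ the test inputs have nonzero images in every layer, with pairwise cosines at most some $\rho=\rho(L)\in(0,1)$. Call a layer *separated* if it has this property. When all layers are separated, the test inputs are almost surely regular.

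Slepian's inequality states that increasing the correlations of centered unit-variance Gaussians does not decrease the probability that all are nonpositive (Vershynin, 2018). For $s$ unit vectors $u_p$ with pairwise inner products at most $\rho$, it gives

$$\Pr\big[\langle g,u_p\rangle\le0\text{ for all }p\big]\le\Pr\Big[\sqrt\rho\,g_0+\sqrt{1-\rho}\max_{1\le p\le s}g_p\le0\Big]\le\kappa s^{-\eta},\tag{12}$$

where $g_0,\dots,g_s$ are independent standard Gaussians. The last bound follows by distinguishing whether $\max_p g_p$ exceeds $\sqrt{\log s}$.

Each row of $U^\ell$ is independent of the earlier layers, so Eq. (12) applies conditionally whenever layer $\ell-1$ is separated. By Eq. (12) and symmetry, a given node is positive on one test input and negative on another, outside probability $\kappa\nu^{-\eta}$.

For (11), fix $i$ in layer $\ell-1$ and $j$ in layer $\ell$. Divide the test inputs into $\nu$ groups of size $\nu$. By Eq. (12) and Markov's inequality, outside probability $\kappa\nu^{-\eta}$ the node $i$ is active on some input in at least half of the groups. Conditionally on the layers below $\ell$, apply Eq. (12) to these at least $\nu/2$ inputs. It shows that $j$ is active on one of them, again outside probability $\kappa\nu^{-\eta}$.

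A union bound over nodes and pairs gives total failure probability at most $\kappa H^2e^{-\eta n}$. Since $\theta$ has a density, it avoids the null set of Theorem 2 almost surely. ∎

### A.6 PROOF OF COROLLARY 1

Choose a generic parameter in the region of Theorem 3(2) for which the diagonal entries of $W$ are distinct. Rescale it so that all anchors equal 1. Let $O$ be a small neighborhood of this point in the $(m-H)$-dimensional affine space on which all anchors equal 1.

All points of $O$ are generic and have the same signs. Two equivalent points of $O$ are equal: the diagonal entries of $W$ force the permutation to be trivial, and the anchors force the rescaling to be trivial. By Theorem 1 and the proof of Theorem 3(2), distinct points of $O$ therefore have distinct functions $f^{2H+1}$.

Hence $\Phi$ is continuous and injective on $O$, and invariance of domain gives $k\ge m-H$. Proposition 1 shows that the basis path values attain equality. ∎
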